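# Hardness of Learning Orthonormal Deep Nonlinear Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riemannian gradient descent learns an orthonormal deep linear network at a linear rate, from any initialization in a ball whose radius does not depend on the width. We show that no efficient algorithm has a comparable guarantee once the activation is nonlinear. Our networks consist only of square orthonormal matrices and a leaky ReLU of any slope in $(0,1)$. They have no biases, the inputs are Gaussian, and the whole output vector is observed without noise. Under a standard cryptographic assumption, such networks of constant depth cannot be learned in polynomial time, even from an initialization whose distance to the teacher tends to zero. The depth does not depend on the slope, so the teacher can be arbitrarily close to an isometry. At logarithmic depth, no efficient learner substantially beats a constant predictor. For statistical query algorithms, these bounds are unconditional and exponential in a power of the width. The proof shows that well-conditioned invertible networks can evaluate any constant-depth threshold circuit without scratch space.

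## I. Introduction

Orthonormal weight matrices are popular in deep learning for several reasons: (i) they give good initializations [2], (ii) they help keep the singular values of the Jacobian near one, a property called dynamical isometry [3], and (iii) they control the Lipschitz constant of the network [4].

Their effect on training is best understood for linear networks. Orthogonal initialization makes the required width independent of the depth [5], and a product of orthogonal matrices trains like a single one [6]. Qin, Tan and Zhu [1] proved that Riemannian gradient descent (RGD) converges locally to an orthonormal linear teacher, with a basin and a rate that deteriorate only polynomially with the depth. They left the initialization aside and named nonlinear orthonormal networks as the next goal.

For nonlinear networks, the evidence points in two directions. With one hidden layer, non-degenerate weights make learning tractable [7], [8], [9]. With two hidden layers, learning under Gaussian inputs is hard [10], [11], even if the singular values of the weights are at least inverse polynomial [12]. These hard networks, however, copy a signal into many fresh neurons and then discard the intermediate values. A well-conditioned bijection can do neither: every coordinate already carries part of the input, and everything reaches the output. It is therefore natural to hope that orthonormality and dynamical isometry together make deep networks learnable, at least locally.

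**Our contribution.** We show that they do not. For square orthonormal leaky ReLU networks of width $d$ and depth $N$, we prove the following.

- Every constant-depth threshold circuit can be evaluated by such a network of constant depth and polynomial width. With overwhelming probability, the output reveals only the value of the circuit (Theorem 1).
- Beyond a constant depth, no polynomial-time algorithm reaches relative error $d^{-3}$, even from an initialization within distance $d^{-c}e^{-cN}$ of the teacher. Beyond depth $C\log d$, none reaches relative error $1-d^{-c}$ (Theorem 2). For statistical query algorithms, this needs no cryptographic assumption (Theorem 3).
- At constant depth, the output distribution cannot be learned even to total variation distance $1-1/d$ (Theorem 4).

An upper bound (Proposition 1) shows that the resulting dependence, exponential in a power of the inverse error and doubly exponential in the depth, has the right form.

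**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $t_+=\max(t,0)$ and $[m]=\{1,\dots,m\}$. The restriction of a vector $\xi$ to an index set $I$ is $\xi_I$, and $e_j$ is a standard basis vector. Scalar functions act entrywise. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the slope $a$ and the circuit depth $D$ defined below. A quantity is negligible if it is $n^{-\omega(1)}$.

## II. Learning Orthonormal Deep Nonlinear Neural Networks

**Problem statement.** Fix a rational slope $a\in(0,1)$, and put $\lambda=1/a$ and $\nu=\lambda-a$. Let $\sigma(t)=\sqrt\lambda\,\max(t,at)$. An *orthonormal network* of width $d$ and depth $N$ is a map

$$
f_{\mathrm W}(x)=W_N\,\sigma(W_{N-1}\cdots\sigma(W_1x)),\qquad W_i\in\mathbb R^{d\times d},\quad W_i^\top W_i=\mathrm I. \tag{1}
$$

The factor $\sqrt\lambda$ is only a convenience, since removing it multiplies the output by a known constant. The map $f_{\mathrm W}$ is a positively homogeneous bijection, and

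$$
\lambda^{-N/2}\|x-x'\|\le\|f_{\mathrm W}(x)-f_{\mathrm W}(x')\|\le\lambda^{N/2}\|x-x'\|. \tag{2}
$$

The same bounds hold for every block of consecutive layers.

**Definition 1 (Data model).** The learner receives independent samples $(x,f(x))$, where $x\sim\mathcal N(0,\mathrm I_d)$ and $f=f_{\mathrm W^\star}$ is a teacher of the form (1). The relative error of a predictor $h$ is

$$
\operatorname{err}(h)=\frac{\mathbb E\|h(x)-f(x)\|^2}{\operatorname{Var}f},\qquad \operatorname{Var}f=\mathbb E\|f(x)-\mathbb Ef(x)\|^2 .
$$

The best constant predictor has relative error one.

**Distance measure.** Let $\operatorname{dist}^2(\mathrm W,\mathrm W')=\sum_i\|W_i-W_i'\|_F^2$. An algorithm *learns to error $\epsilon$ from radius $\varrho$* if the following holds for all large $d$, every teacher, and every $\mathrm W^{(0)}$ with $\operatorname{dist}(\mathrm W^{(0)},\mathrm W^\star)\le\varrho$. Given $\mathrm W^{(0)}$ and samples, it returns $h$ with $\operatorname{err}(h)\le\epsilon$, with probability bounded away from zero.

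The case $a=1$ is the linear model. For whitened data and an orthogonal teacher, [1, Theorem 1] shows that RGD, with $W_1$ unconstrained, needs $O(N^2\log(1/\epsilon))$ iterations from a radius of order $N^{-3/2}$.

**RGD and other learners.** We consider two classes of algorithms.

A *polynomial-time learner* may return any predictor that can be evaluated in polynomial time. This covers RGD with any efficiently computable initialization and step sizes, and with any student of polynomial size. As usual, real numbers are supplied to any requested polynomial number of bits, and we suppress rounding.

A *statistical query (SQ) learner* [13] submits functions $q(x,y)\in[-1,1]$ and receives $\mathbb E\,q(x,f(x))$ up to an adversarial error, called the tolerance. Its computation is unrestricted. After truncation and rescaling, the entries of a population gradient are such queries, so this class models RGD with inexact gradients.

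**Threshold circuits.** A threshold circuit of depth $D$ and size $s$ has input bits $b_{01},\dots,b_{0n}$, with $n\le s$, and gates

$$
b_{\ell i}=\mathbf 1\Big\{\sum_jw_{\ell ij}\,b_{\ell-1,j}>\theta_{\ell i}\Big\},\qquad \ell\in[D],\ i\in[s].
$$

The weights and thresholds are integers with $\sum_j|w_{\ell ij}|+|\theta_{\ell i}|\le s$. The output is $b_{D1}$. We feed a circuit the sign pattern $u(x)=(\mathbf 1\{x_j>0\})_{j\le n}$.

**Assumption 1.** There are a constant $D$, a polynomial $s(n)\ge n$, and distributions over threshold circuits $F:\{0,1\}^n\to\{0,1\}$ of depth $D$ and size $s(n)$ with the following property. No probabilistic polynomial-time algorithm with oracle access distinguishes $F$ from a uniformly random function with non-negligible advantage.

This is the existence of pseudorandom functions in $\mathsf{TC}^0$. It follows from the decisional Diffie–Hellman assumption, and also from the hardness of factoring [14].

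## III. Hardness Analysis

We first show that orthonormal layers can execute a small instruction set. We then program threshold gates in it and derive the lower bounds.

**Bends and shears.** Let $T=\sigma\circ\sigma$, so that $T(t)=\lambda t$ for $t\ge0$ and $T(t)=at$ for $t\le0$. We use two kinds of instructions.

- A *bend* applies $T$, or $T^{-1}$, to a chosen set of coordinates and fixes the others.
- A *shear* replaces $\xi_O$ by $\xi_O+E\xi_I+b$, where $I$ and $O$ are disjoint. A translation is a shear with $I=\emptyset$.

A *program* is a finite sequence of instructions. Its inverse is a program of the same length.

**Lemma 1.** A composition of $K$ bends and any number of orthogonal maps is an orthonormal network of depth $N$, for every odd $N\ge2K+1$.

**Proof.** We have $-\sigma(-\sigma(t))=t$. Let $\Sigma$ be diagonal, with entries $1$ on a set $S$ and $-1$ elsewhere. Then $x\mapsto\Sigma\sigma(\Sigma\sigma(x))$ applies $T$ on $S$ and fixes the other coordinates. The inverse bend follows from $T^{-1}(t)=-T(-t)$. Merge adjacent orthogonal matrices, and pad the depth using $S=\emptyset$. ∎

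A shear is neither orthogonal nor homogeneous. It can still be executed exactly if one extra coordinate, indexed by $0$, holds a large positive number.

**Lemma 2.** Let $\bar r\ge1$, let $k\ge0$ be an integer, and consider a shear $\xi\mapsto\xi'$ of $\mathbb R^m$ with

$$
\eta:=\lambda^{-k}(\|E\|_F+\|b\|)\le\min(1,\nu/2).
$$

There is a composition of $2k+2$ bends and some orthogonal maps of $\mathbb R^{1+m}$ that sends $(\bar r,\xi)$ to $(\bar r,\xi')$ whenever

$$
C_a\sqrt m\,\big(1+\|\xi_I\|+\lambda^{-k}\|\xi_O\|\big)\le\bar r, \tag{3}
$$

where $C_a$ depends only on $a$. Only three of the orthogonal maps depend on $(E,b)$, and each of them is within $O(\eta)$ of the identity in Frobenius norm.

**Proof.** We start in the plane, with complex coordinate $z=p+iq$. The shear $(p,q)\mapsto(p,q+\varsigma p)$ is

$$
z\mapsto(1+i\varsigma/2)z+(i\varsigma/2)\bar z.
$$

Let $R_\theta$ be the rotation by $\theta$, and let $\Gamma=\operatorname{diag}(\lambda,1)$. Then $\Gamma R_\theta\Gamma^{-1}$ is

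$$
z\mapsto\gamma z-\tfrac{i\nu}{2}\sin\theta\;\bar z,\qquad \gamma=\cos\theta+\tfrac i2(\lambda+a)\sin\theta .
$$

For $|\varsigma|\le\nu/2$, take $\theta=-\arcsin(\varsigma/\nu)$, so that the coefficients of $\bar z$ agree. Both maps have determinant one, and hence $|\gamma|=|1+i\varsigma/2|$. Choose the smallest $|\phi|$ with $e^{2i\phi}\gamma=1+i\varsigma/2$. The planar shear then equals $R_\phi\Gamma R_\theta\Gamma^{-1}R_\phi$, and $|\theta|,|\phi|=O(|\varsigma|)$.

Now let $J=\{0\}\cup I$, and let $\Gamma$ multiply the coordinates in $J$ by $\lambda$. Take a singular value decomposition

$$
\tilde E:=\lambda^{-k}\,[\,b/\bar r,\ E\,]=\sum_i\varsigma_iq_ip_i^\top,\qquad p_i\in\mathbb R^J,\quad q_i\in\mathbb R^O .
$$

The planes spanned by $(p_i,q_i)$ are mutually orthogonal and $\Gamma$-invariant. Let $R_1$ and $R_2$ rotate the $i$th plane by $\theta(\varsigma_i)$ and $\phi(\varsigma_i)$, respectively, and fix the orthogonal complement of these planes. The linear map

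$$
\Gamma^{-k}R_2\,\Gamma R_1\Gamma^{-1}R_2\,\Gamma^k \tag{4}
$$

sends $(\bar r,\xi)$ to $(\bar r,\xi')$. For $R\in\{R_1,R_2\}$, the bounds on the angles give

$$
\|R-\mathrm I\|_F=O(\eta),\qquad \|(R-\mathrm I)e_0\|=O(\|\tilde Ee_0\|)=O(1/\bar r).
$$

By the second bound, each vector to which (4) applies a factor $\Gamma^{\pm1}$ has $J$-part equal to a positive multiple of $\bar re_0+\zeta$, where

$$
\|\zeta\|=O\big(1+\|\xi_I\|+\lambda^{-k}\|\xi_O\|\big).
$$

The constant does not depend on $k$, because for the first $k$ and the last $k$ factors this $J$-part is a multiple of $(\bar r,\xi_I)$.

Fix an orthogonal map $U$ of $\mathbb R^J$ with $Ue_0=|J|^{-1/2}(1,\dots,1)$. Under (3), all entries of $U(\bar re_0+\zeta)$ are positive. On positive numbers, $T^{\pm1}$ is multiplication by $\lambda^{\pm1}$. We may therefore replace each $\Gamma^{\pm1}$ in (4) by $U^\top\circ T^{\pm1}\circ U$ on $J$. ∎

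**Gates without scratch space.** Every coordinate initially holds a Gaussian number that cannot be erased. Among $M$ such coordinates, however, about $M\tau$ happen to lie in a window of length $\tau$ at zero. A well-conditioned shear can add a signal of order $M^{-1/2}$ to all of them. If $M^{-1}\ll\tau\ll M^{-1/2}$, the window contains many coordinates, and the signal determines their signs. We will move only these coordinates and take a difference in which all the others cancel exactly.

**Lemma 3.** The following maps are programs.

(a) *Read.* For disjoint $I,O$ and $\beta\in\mathbb R$, add $E(\xi_I-\beta)_+$ to $\xi_O$. This takes six instructions.

(b) *Mark.* For $\tau>0$, apply $A_\tau(t)=t+\tau\alpha(t/\tau)$ to a set of coordinates. Here $A_\tau$ is increasing, and $\alpha:\mathbb R\to[0,1]$ is a continuous function that depends only on $a$, vanishes outside $[0,2]$, and is not identically zero. This takes ten instructions, whose translations are $O(\tau)$ per coordinate.

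**Proof.** For (a), use $t_+=(T(t)-at)/\nu$. Translate $\xi_I$ by $-\beta$, bend $I$, shear with $E/\nu$, undo the bend, shear with $-aE/\nu$, and undo the translation.

For (b), let $\psi(t)=T^{-1}(T(t)-\lambda\tau)+\lambda^2\tau$. This function equals $t$ for $t\le0$, has slope $\lambda^2$ on $[0,\tau]$, and has slope one afterwards. Define

$$
A_\tau(t)=\psi^{-1}(\psi(t)-\tau)+\tau.
$$

Then $A_\tau(t)=t$ outside $[0,2\tau]$. Since $\psi^{-1}$ is increasing and $1$-Lipschitz, $t\le A_\tau(t)\le t+\tau$. Finally, $A_\tau(t)=\tau A_1(t/\tau)$ and $A_1(1)-1=1-a^2>0$. ∎

Given $n\le s$ and $D$, set

$$
Q=s^4,\quad \delta=\frac1Q,\quad M_\ell=Q^{2\cdot3^\ell},\quad \tau_\ell=\frac Q{M_\ell},\quad z_\ell=c_\alpha M_\ell\tau_\ell^2,\quad c_\alpha=\frac1{\sqrt{2\pi}}\int\alpha . \tag{5}
$$

The *work vector* $\xi\in\mathbb R^m$ consists of:

- $n$ input coordinates;
- a bank $B_{\ell i}$ of $M_\ell$ coordinates for each gate $(\ell,i)$ of the circuit;
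- a bank $B_{D+1,1}$ of $M_{D+1}$ coordinates for one additional guard gate;
- one output coordinate.

For each bank, define

$$
\begin{aligned}
H_{\ell i}(t)&=\frac1{z_\ell}\sum_{j\in B_{\ell i}}\Big[\big(A_{\tau_\ell}(\xi_j)+8\tau_\ell t\big)_+-\big(\xi_j+8\tau_\ell t\big)_+\Big],\\
Z_{\ell i}&=\frac1{z_\ell}\sum_{j\in B_{\ell i}}\big[A_{\tau_\ell}(\xi_j)-\xi_j\big].
\end{aligned}
$$

Only indices with $\xi_j\in[0,2\tau_\ell]$ contribute, and these satisfy $0\le\xi_j\le A_{\tau_\ell}(\xi_j)\le2\tau_\ell$. Hence, for every $\xi$,

$$
0\le H_{\ell i}\le Z_{\ell i},\qquad H_{\ell i}(t)=Z_{\ell i}\ \text{ for } t\ge0,\qquad H_{\ell i}(t)=0\ \text{ for } t\le-\tfrac14 . \tag{6}
$$

Thus a bank acts as an exact threshold gate whose height is $Z_{\ell i}$.

We connect these gates as in the circuit. For $j\le n$ and $\ell\le D$, put

$$
v_{0j}=\frac{(\xi_j)_+-(\xi_j-\delta)_+}{\delta},\qquad t_{\ell i}=\sum_jw_{\ell ij}v_{\ell-1,j}-\theta_{\ell i}-\frac12,\qquad v_{\ell i}=H_{\ell i}(t_{\ell i}).
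$$

An input in $(0,\delta)$ gives a non-Boolean $v_{0j}$, which could expose the interior of the circuit. As in [10], [11], we suppress the output in that case. Let

$$
\chi=\frac1\delta\sum_{j\le n}\big[(\xi_j+\delta)_+-(\xi_j)_+-(\xi_j-\delta)_++(\xi_j-2\delta)_+\big].
$$

This quantity is nonnegative. It is at least one if some input lies in $[0,\delta]$, and it is zero if no input lies in $[-\delta,2\delta]$. The guard gate is

$$
t_{D+1,1}=v_{D1}-\tfrac12-2\chi,\qquad v_{D+1,1}=H_{D+1,1}(t_{D+1,1}).
$$

**Lemma 4.** Let $\Delta_0=z_{D+1}/M_{D+1}$ and $\Lambda\ge1$. There is a program of at most $32\cdot4^{D+1}$ instructions that, for every $\xi$, adds $\Lambda\Delta_0v_{D+1,1}$ to the output coordinate and changes nothing else. Moreover:

(a) Its bends and index sets do not depend on the circuit. The output coordinate is never bent and is never the source of a shear.

(b) The shears into the output coordinate do not depend on the circuit, and satisfy $\|E\|_F+\|b\|=O(\Lambda s^{-5/2})$. All other shears satisfy $\|E\|_F+\|b\|=O(s^{-5/2})$.

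**Proof.** We construct programs $P_\ell$ that add $8\tau_\ell t_{\ell i}$ to every coordinate of every bank $B_{\ell i}$ of level $\ell$, and change nothing else. The added vector, denoted by $y_\ell$, depends only on the inputs and the banks of lower levels.

The program $P_1$ consists of two reads and a translation.

Given $P_\ell$, let $I$ and $O$ be the unions of the banks of levels $\ell$ and $\ell+1$. Let $E$ have the constant value $8\tau_{\ell+1}w_{\ell+1,ij}/z_\ell$ on $B_{\ell+1,i}\times B_{\ell j}$. Execute the following, from left to right, with $\beta=0$ in both reads:

$$
P_\ell,\quad \text{read with }-E,\quad P_\ell^{-1},\quad A_{\tau_\ell}\text{ on }I,\quad P_\ell,\quad \text{read with }E,\quad P_\ell^{-1},\quad A_{\tau_\ell}^{-1}\text{ on }I. \tag{7}
$$

Since $y_\ell$ depends on neither $\xi_I$ nor $\xi_O$, the only net effect is to add

$$
E\big[(A_{\tau_\ell}(\xi_I)+y_\ell)_+-(\xi_I+y_\ell)_+\big]
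$$

to $\xi_O$. On $B_{\ell+1,i}$, this equals $8\tau_{\ell+1}\sum_jw_{\ell+1,ij}v_{\ell j}$. A translation completes $P_{\ell+1}$.

For the guard gate, use weight one on $v_{D1}$ and add four reads for $\chi$. The final program $P_{D+2}$ is (7) with $\ell=D+1$, with $O$ the output coordinate, and with all entries of $E$ equal to $\Lambda/M_{D+1}$.

The lengths satisfy $|P_1|=13$ and $|P_{\ell+1}|\le4|P_\ell|+57$. Therefore $|P_\ell|\le32\cdot4^{\ell-1}-19$. Part (a) holds by construction.

For (b), each level of the circuit has a weight matrix of Frobenius norm at most $s^{3/2}$. Since $M_{\ell+1}=M_\ell^3$, the matrix in (7) satisfies

$$
\|E\|_F\le\frac{8\tau_{\ell+1}}{z_\ell}\sqrt{M_\ell M_{\ell+1}}\;s^{3/2}=\frac{8s^{3/2}}{c_\alpha Q}=O(s^{-5/2}).
$$

Reads from the inputs into level $\ell$ have norm $O(\tau_\ell\delta^{-1}\sqrt{M_\ell}\,s^{3/2})=O(s^{-5/2})$, because $M_\ell\ge Q^6$. Translations have norm $O(s\tau_\ell\sqrt{sM_\ell})$ or $O(\delta\sqrt n)$, and both are smaller. The two reads into the output coordinate have norm $\Lambda M_{D+1}^{-1/2}$. ∎

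**Main results.** We first combine the lemmas into a simulation theorem.

**Theorem 1 (Simulation).** Fix $a$ and $D$, let $s$ be sufficiently large, and let $n\le s$. There are a width $d$ with $s\le d\le s^{O(1)}$, a number $\Delta_0\in[d^{-2/3},1]$, a set $\mathcal G\subset\mathbb R^d$, and a polynomial-time computable function $\Delta:\mathbb R^d\to[0,\infty)$, all depending only on $(a,D,n,s)$, with the following properties.

(a) The function $\Delta$ does not depend on $x_d$, and $\Delta\le(1+1/s)\Delta_0$ on $\mathcal G$. For standard Gaussian $x$,

$$
\mathbb P(x\notin\mathcal G)\le4^{-s},\qquad \mathbb P\big(\Delta(x)<(1-1/s)\Delta_0\big)\le1/s .
$$

(b) Let $k\ge0$ be an integer, let $1\le\Lambda\le\lambda^k$, and let $N\ge4^{D+5}(k+1)$ be odd. For every threshold circuit $F$ of depth $D$ and size $s$ on $n$ bits, there is an orthonormal network $\mathrm W^F$ of depth $N$ with

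$$
f_{\mathrm W^F}(x)=x+\Lambda\,\Delta(x)\,F(u(x))\,e_d\qquad\text{for all }x\in\mathcal G. \tag{8}
$$

(c) There is an efficiently computable orthonormal network $\mathrm W^{(0)}$, independent of $F$, with $\operatorname{dist}(\mathrm W^{(0)},\mathrm W^F)\le\lambda^{-k}s^{-2}$.

**Proof.** Let $d=m+m^3$. We use $m$ work coordinates, with the inputs at positions $1,\dots,n$ and the output at position $d$. The other $m^3$ coordinates form a reservoir $\mathcal R$. Since $d\ge M_{D+1}^3$, the number $\Delta_0=c_\alpha Q^2/M_{D+1}^2$ lies in $[d^{-2/3},1]$ for large $s$. Define

$$
r=m^{-3/2}\sum_{j\in\mathcal R}T(x_j),\qquad \bar r=\mathbb Er=\frac{\nu m^{3/2}}{\sqrt{2\pi}},\qquad \omega=\frac r{\bar r},\qquad \xi=\frac{x_{\rm work}}\omega .
$$

Set $\Delta(x)=0$ if $\omega<1/2$, and otherwise

$$
\Delta(x)=\omega\,\Delta_0\,H_{D+1,1}\big(Z_{D1}-\tfrac12-2\chi\big).
$$

Let $\mathcal G$ be the set on which $|\omega-1|\le1/Q$, $\|x_{\rm work}\|\le2\sqrt m$, and $|Z_{\ell i}-1|\le1/(4s)$ for every bank. None of these definitions involves the circuit.

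*Part (a).* The function $r$ is $\lambda$-Lipschitz in $x$. By Gaussian concentration, the first two conditions defining $\mathcal G$ fail with probability $e^{-\Omega(m)}$.

Condition on a reservoir with $|\omega-1|\le1/Q$. The $\xi_j$ are then independent, with density $(2\pi)^{-1/2}(1+O(1/Q))$ on $[0,2\tau_\ell]$. Hence

$$
c_\alpha Q\,Z_{\ell i}=\sum_{j\in B_{\ell i}}\alpha(\xi_j/\tau_\ell)
$$

is a sum of independent $[0,1]$-valued variables, with mean $c_\alpha Q(1+O(1/Q))$. By the Chernoff bound, $|Z_{\ell i}-1|>1/(4s)$ has probability $e^{-\Omega(Q/s^2)}=e^{-\Omega(s^2)}$. A union bound gives $\mathbb P(x\notin\mathcal G)\le4^{-s}$.

On $\mathcal G$, (6) gives $\Delta\le\omega\Delta_0Z_{D+1,1}$, with equality when $\chi=0$. Moreover, $|\omega Z_{D+1,1}-1|\le1/s$ there. The event $\mathcal G\cap\{\chi\ne0\}$ has probability $O(n\delta)=O(s^{-3})$. This proves (a).

*Part (b).* We first show that, on $\mathcal G$,

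$$
v_{D+1,1}=F(u(x))\,H_{D+1,1}\big(Z_{D1}-\tfrac12-2\chi\big). \tag{9}
$$

If some input $\xi_j$ lies in $(0,\delta)$, then $\chi\ge1$. Since $v_{D1}\le Z_{D1}\le5/4$, both sides vanish by (6).

Otherwise $v_{0j}=u(x)_j$ for all $j$, and we claim that $v_{\ell i}=b_{\ell i}Z_{\ell i}$ for all $\ell\le D$. By induction, $t_{\ell i}$ is within $1/4$ of the half-integer $\sum_jw_{\ell ij}b_{\ell-1,j}-\theta_{\ell i}-\frac12$. It is therefore at least $1/4$ if $b_{\ell i}=1$, and at most $-1/4$ if $b_{\ell i}=0$. The claim follows from (6). In particular, $v_{D1}=F(u(x))Z_{D1}$, and one more application of (6) gives (9).

The network performs three operations:

1. It bends the reservoir and rotates it so that one of its coordinates, called $0$, holds $r$.
2. It runs the program of Lemma 4, with each shear implemented by Lemma 2.
3. It undoes the first operation.

After the first operation, coordinate $0$ and the work coordinates hold $\omega\cdot(\bar r,\xi)$. By positive homogeneity, it suffices to check the second operation on $(\bar r,\xi)$.

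The program has bounded length, and $\|\xi\|=O(\sqrt m)$ on $\mathcal G$. By Lemma 4, the output coordinate is $O(\Lambda\sqrt m)$ after each instruction, and the remaining work coordinates have norm $O(\sqrt m)$. Since $\Lambda\le\lambda^k$, the left side of (3) is always $O(m)$, whereas $\bar r=\Omega(m^{3/2})$. Also, $\eta=O(s^{-5/2})$ for every shear. Thus Lemma 2 applies throughout. The net effect is to add $\omega\Lambda\Delta_0v_{D+1,1}$ to $x_d$, and (9) gives (8).

The construction uses at most $(2k+2)\cdot32\cdot4^{D+1}+2$ bends. Lemma 1 gives the stated depth.

*Part (c).* Let $\mathrm W^{(0)}$ be the network built for the circuit whose weights and thresholds are all zero. By Lemmas 2 and 4, the two constructions differ in only $O(1)$ orthogonal factors, each within $O(\lambda^{-k}s^{-5/2})$ of the identity. Multiplication by orthogonal matrices preserves the Frobenius norm. The distance is therefore $O(\lambda^{-k}s^{-5/2})$, which is at most $\lambda^{-k}s^{-2}$ for large $s$. ∎

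Because (8) is an exact identity, noiseless labels can be generated from the single bit $F(u(x))$. Conversely, a good predictor reveals that bit. For a predictor $h$, let $p_h(x)=1/2$ if $\Delta(x)<\Delta_0/2$. Otherwise, let $p_h(x)$ be the point of $[0,1]$ closest to $(h_d(x)-x_d)/(\Lambda\Delta(x))$.

**Lemma 5.** Let $f=f_{\mathrm W^F}$, and suppose $\lambda^N\le2^s$. If

$$
\mathbb E\big(p_h(x)-F(u(x))\big)^2\ge\tfrac14-\tfrac1s, \tag{10}
$$

then $\operatorname{err}(h)>d^{-3}$ when $\Lambda=1$, and $\operatorname{err}(h)\ge1-O(1/s)$ when $\Lambda=d^2$.

**Proof.** Put $L=\Lambda\Delta_0$. Outside an event of probability $2/s$, Theorem 1 gives $\|h-f\|\ge(1-1/s)L\,|p_h-F|$. Since $|p_h-F|\le1$,

$$
\mathbb E\|h-f\|^2\ge(1-1/s)^2\big(\tfrac14-\tfrac3s\big)L^2. \tag{11}
$$

On $\mathcal G$, we have $\|f-Le_d/2\|\le\|x\|+(\frac12+\frac1s)L$. Off $\mathcal G$, (2) bounds the same norm by $\lambda^{N/2}\|x\|+L/2$. By Cauchy–Schwarz, $\mathbb E[\|x\|^2\mathbf 1\{x\notin\mathcal G\}]\le2d\,2^{-s}$. Hence

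$$
\sqrt{\operatorname{Var}f}\le\big(\tfrac12+\tfrac1s\big)L+3\sqrt d .
$$

It follows that $\operatorname{err}(h)\ge(1-O(1/s))(1+6\sqrt d/L)^{-2}$. Both claims now follow from $L\ge\Lambda d^{-2/3}$ and $d\ge M_1\ge s^2$. ∎

**Theorem 2 (Hardness of learning).** Suppose Assumption 1 holds, and let $N_0=4^{D+5}$. For every slope $a$, there are $c,C>0$ with the following property. Let $N=N(d)$ be odd and efficiently computable, with $N_0\le N\le d^c$.

(i) No polynomial-time algorithm learns orthonormal networks of depth $N$ to error $d^{-3}$ from radius $d^{-c}e^{-cN}$.

(ii) If $N\ge C\log d$, no polynomial-time algorithm learns them to error $1-d^{-c}$ from that radius.

**Proof.** Apply Theorem 1 with $s=s(n)$ and $k=\lfloor N/N_0\rfloor-1$. Take $\Lambda=1$ for (i). Take $\Lambda=d^2$ for (ii), which is allowed when $C$ is large. Since $d\le s^{O(1)}$, a small enough $c$ ensures, for large $n$, that

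$$
\lambda^N\le2^s,\qquad \lambda^{-k}s^{-2}\le d^{-c}e^{-cN},\qquad 1/s=o(d^{-c}).
$$

Suppose that a learner exists. Given an oracle $\Phi:\{0,1\}^n\to\{0,1\}$, run the learner on $\mathrm W^{(0)}$ and the samples

$$
\big(x,\ x+\Lambda\Delta(x)\Phi(u(x))e_d\big),\qquad x\sim\mathcal N(0,\mathrm I_d).
$$

Enforce the polynomial time bounds on the learner and on its predictor $h$. Then draw $s^3$ fresh inputs, and accept if the average of $(p_h(x)-\Phi(u(x)))^2$ over them is at most $\frac14-\frac1{2s}$.

If $\Phi=F$ is drawn as in Assumption 1, all the simulated samples equal those of $\mathrm W^F$, except with negligible probability. The learner therefore succeeds with probability bounded away from zero. When it does, (10) fails by Lemma 5. Hoeffding's inequality then shows that the test accepts with probability at least $1-e^{-s/2}$.

If $\Phi$ is uniformly random, the fresh sign patterns are distinct and previously unqueried, except with negligible probability. Their values are then independent fair bits, so each term in the average has conditional mean at least $1/4$. The test accepts with negligible probability.

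The two cases together contradict Assumption 1. ∎

**Theorem 3 (Unconditional lower bound).** With $N_0=4^7$ and without any assumption, both conclusions of Theorem 2 hold for SQ learners that make at most $2^{d^c}$ queries of tolerance $2^{-d^c}$.

**Proof.** We use the standard argument for parities [13]. For $S\subset[n]$, let $F_S(u)=\sum_{j\in S}u_j\bmod2$. This function has a threshold circuit of depth two and size $s=2n$:

$$
b_{1i}=\mathbf 1\Big\{\sum_{j\in S}u_j>i-1\Big\}\quad(i\le n),\qquad F_S=\mathbf 1\Big\{\sum_{i\le n}(-1)^{i-1}b_{1i}>0\Big\}.
$$

Choose $k$ and $\Lambda$ as in the previous proof. For small $c$, it suffices to treat $2^{n/4}$ queries of tolerance $\rho=2^{-n/4}$.

Every query can be written as

$$
q\big(x,\ x+\Lambda\Delta(x)F_S(u(x))e_d\big)=q_0(x)+q_1(x)(-1)^{F_S(u(x))},
$$

where $|q_0|,|q_1|\le1$ and neither function depends on $S$. By (8), the expectation of this expression is within $2\cdot4^{-s}\le\rho/2$ of the true value of the query. The $2^n$ functions $(-1)^{F_S(u(x))}$ are orthonormal. By Bessel's inequality, $\mathbb Eq_0$ is therefore a legal answer for all but $4/\rho^2$ sets $S$. Let the oracle give this answer whenever it is legal.

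Fix the learner's randomness. For all but $4\cdot2^{3n/4}$ sets $S$, it sees the same answers and returns the same $h$. For this $h$,

$$
\mathbb E(p_h-F_S)^2\ge\tfrac14+\mathbb E\big[(p_h-\tfrac12)(-1)^{F_S}\big].
$$

Bessel's inequality gives (10) for all but $s^2$ further sets. By Lemma 5, the success probability over a uniform $S$ is $O(2^{-n/4})$. ∎

An orthonormal network is also a normalizing flow, since the density of its output can be computed exactly from its weights. For learning that distribution, constant depth already excludes any useful accuracy.

**Theorem 4 (Hardness of distribution learning).** Suppose Assumption 1 holds, and let $N=4^{D+5}+1$. For every slope $a$, no polynomial-time algorithm does the following for all teachers of depth $N$. Given samples of $f(x)$, it returns, with probability bounded away from zero, a polynomial-time sampler within total variation distance $1-1/d$ of their law.

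**Proof.** Take the network of Theorem 1 with $k=0$ and $\Lambda=1$, and denote its width by $d_0$. Place $B=\lceil n/\Delta_0^2\rceil$ copies of it side by side. This gives an orthonormal network of width $d=Bd_0$. Its output is within total variation distance $B4^{-s}$ of $B$ independent blocks

$$
y=x+\Delta(x)F(u(x))e_{d_0},
$$

and these blocks can be sampled with oracle access to $F$.

Except with negligible probability over $F$, we have $\mathbb P_u(F(u)=1)\ge1/4$. Otherwise, an empirical mean would distinguish $F$ from a random function. In each block, $u(y)=u(x)$, and $x_{d_0}$ is independent of $(u(x),\Delta(x))$. Thus Theorem 1(a) gives

$$
\mathbb E\big[(2F(u(y))-1)\operatorname{sgn}(y_{d_0})\big]=\mathbb E\big[F(u(x))\operatorname{erf}(\Delta(x)/\sqrt2)\big]\ge\Delta_0/15 .
$$

Given an oracle $\Phi$, train the learner on simulated samples and draw one sample from its sampler, again enforcing the time bounds. Accept if both of the following hold:

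- the $B$ sign patterns of this sample are distinct and were not queried during training;
- the average of $(2\Phi(u(y))-1)\operatorname{sgn}(y_{d_0})$ over its blocks is at least $\Delta_0/30$.

If $\Phi=F$, a fresh sample from the teacher passes this test except with negligible probability, by Hoeffding's inequality. A successful sampler therefore passes with probability at least $1/(2d)$. If $\Phi$ is uniformly random and the first condition holds, the values of $\Phi$ are independent fair bits. The second condition then has probability $e^{-\Omega(n)}$. This contradicts Assumption 1. ∎

These results have three consequences.

First, the depth threshold does not depend on $a$. Given $\varepsilon>0$, take $N=N_0+1$ and choose $a$ so close to one that $\lambda^{N/2}\le1+\varepsilon$. By (2), every block of consecutive layers then distorts every distance by a factor of at most $1+\varepsilon$. Learning remains hard under this global form of dynamical isometry.

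Second, no efficient method has a basin of linear convergence that is uniform over teachers and independent of the width. At constant depth, the population loss at $\mathrm W^{(0)}$ is at most $(1+o(1))\Delta_0^2$. By (11), an efficient method cannot reduce it even by a factor of five. Taking $N$ to be a large multiple of $\log d$ also excludes every radius that is inverse polynomial in $d$ and $N$.

Third, if no initialization is supplied, the error $d^{-3}$ in Theorem 2(i) can be replaced by $d^{-\gamma}$ for any fixed $\gamma>0$. Place $\lceil d_0^{4/\gamma}\rceil$ copies of a teacher of width $d_0$ side by side. Restrict a predictor for this network to a random block, filling the other blocks with Gaussian inputs. Relative error $d^{-\gamma}$ becomes expected relative error at most $d_0^{-4}$ for the original teacher, and Markov's inequality applies.

**Tightness.** Hermite regression, a standard method under Gaussian inputs [15], shows how far such lower bounds can go.

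**Proposition 1.** Let $0<\epsilon\le1/2$. Every network (1) can be learned to relative error $\epsilon$ in time $d^{O(\lambda^{2N}/\epsilon)}$. If $\sigma$ is replaced by $\tanh$, then $\mathbb E\|h-f\|^2\le\epsilon d$ can be reached in time $d^{O(4^N\log^2(1/\epsilon))}$.

**Proof.** Let $f_j$ be the Hermite component of $f$ of degree $j$. For a normalized Hermite polynomial $\mathrm{He}$ of degree at most $K$, we have $\mathbb E[\|f\|^2\mathrm{He}^2]\le\lambda^N(d+2K)$. Empirical averages therefore estimate the at most $(d+1)^K$ coefficient vectors of degree at most $K$ within the stated times, for the values of $K$ below. It remains to bound the tails.

For (1), the bounds (2) give

$$
\sum_jj\,\mathbb E\|f_j\|^2=\mathbb E\|\nabla f\|_F^2\le\lambda^Nd,\qquad \operatorname{Var}f=\tfrac12\mathbb E\|f(x)-f(x')\|^2\ge\lambda^{-N}d,
$$

where $x'$ is an independent copy of $x$. Thus $K=\lceil2\lambda^{2N}/\epsilon\rceil$ suffices.

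For $\tanh$, view a $k$th derivative as a linear map $(\mathbb R^d)^{\otimes k}\to\mathbb R^d$. For an activation layer, its operator norm is at most $\sup|\tanh^{(k)}|\le k!\,2^k$, by Cauchy's estimate. By Faà di Bruno's formula, $\|\nabla^kf\|/k!$ is at most the $k$th Taylor coefficient of the $(N-1)$-fold iterate of $t\mapsto 2t/(1-2t)$. This coefficient is at most $2^{Nk}$. Hence

$$
\sum_jj(j-1)\cdots(j-k+1)\,\mathbb E\|f_j\|^2=\mathbb E\|\nabla^kf\|_F^2\le d\,k^{2k}4^{Nk}.
$$

The tail beyond $K=4^{N+1}k^2$ is therefore at most $2^{-k}d$. Take $k=\lceil\log_2(2/\epsilon)\rceil$. ∎

At constant depth, hardness of prediction thus requires an error that tends to zero. Theorem 3 gives the lower bound $\exp(\epsilon^{-\Omega(1)})$ at constant depth, and $\exp(\exp(\Omega(N)))$ at constant error and depth $\Theta(\log d)$. Both have the form of the upper bound. The second part of Proposition 1 shows that the exponential lower bound at constant depth does not extend to $\tanh$.

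The closest earlier results are those of Daniely and Vardi [10], Chen, Gollakota, Klivans and Meka [11], and Daniely, Srebro and Vardi [12]. We take from them the encoding of bits by Gaussian coordinates and the suppression of ambiguous inputs. Their networks need only two hidden layers, far fewer than ours, but they have biases, a non-invertible activation and a scalar output. The conditioning guarantee in [12] is inverse polynomial, whereas our weights have condition number one and the whole map is well conditioned. The SQ lower bound of [16] for generative models also uses non-invertible networks. The use of pseudorandom functions against distribution learning goes back to [17].

The compute-and-undo pattern in (7) is in the spirit of register programs [18] and catalytic computation [19]. Extracting a clean signal from a small part of a noisy ensemble resembles ensemble quantum computation [20]. Inverting a leaky ReLU with another leaky ReLU is a known device in approximation by narrow networks [21]. To our knowledge, the exact gate (6) and its realization by bias-free orthonormal layers at constant depth are new.

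## IV. Conclusion

We have shown that orthonormal weights, invertibility, near-perfect dynamical isometry and a close initialization do not together make deep nonlinear networks efficiently learnable. A nonlinear counterpart of the convergence theorem in [1] for leaky ReLU networks must therefore assume more about the teacher, for example random weights as in [22]. Our results concern the worst case, and we have not optimized the large constants in the depth and in the exponent of the width. The smallest hard depth remains open, as does the case of norm-preserving activations such as the absolute value.
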